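# The Sample Complexity of Learning Tree Models under Beam Search from Subtree Counts of Independent Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree models retrieve from $M$ targets by beam search. Zhuo et al. (2020) showed that their standard pseudo targets are not Bayes optimal under beam search, and repaired them with a recursion that passes information upward from the leaves. We ask how far one can get without this recursion, when each level is trained only on the numbers of relevant targets under its nodes. We study a single observation with independent labels.

Such counts suffice in the limit of infinite data. We determine how many samples they need in the worst case, up to a constant factor in the exponent and a factor polylogarithmic in $M$. The result holds for small regret $\delta$, sufficiently large trees, and beam sizes $k$ between twice the number of retrieved targets and a small multiple of $s/\delta$, where $s$ bounds the expected number of relevant targets. For $s/k\ge1/\delta$ the answer is $\exp(\Theta(\delta^{-1/2}\log^2(s/k)))$, whereas the recursion needs $O(\delta^{-2}\log M)$ samples. On the random toy example of Zhuo et al., one fixed pseudo target has vanishing regret with infinite data and fixed $k$ as $M$ grows. Yet every learner based on counts has regret decaying only polylogarithmically in the sample size, until it reaches order $k/M$.

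## 1 Introduction

Large retrieval systems cannot score every target for every request. Tree models place the targets at the leaves of a tree, learn a score for each node, and retrieve by beam search. Tree-based deep models (TDMs) and probabilistic label trees (PLTs) train a node to predict whether its subtree contains a relevant target.

Zhuo et al. (2020) showed that this can prune the best targets even with infinite data. They proved that it suffices to score a node by the largest relevance probability below it. They learn this score by letting each node inherit the pseudo target of its best child, so the upper levels come to depend on the lower ones.

Their negative result concerns one pseudo target, the logical OR. It does not say whether the upward dependence is needed. A node could use any function of its *count*, the number of relevant targets below it, and any loss.

We settle the power of counts when labels are independent, as they are in the toy and synthetic experiments of Zhuo et al. The recursion is then unnecessary for Bayes optimality, and its advantage is statistical. We prove a sample lower bound for every learner based on counts, and give an algorithm that matches it in the sense and range stated above. A second lower bound shows that the difficulty persists on the toy example, where no adversary places the targets in the tree.

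## 2 Related Work

**Tree Models:** TDMs are due to Zhu et al. (2018). PLTs are analyzed by Wydmuch et al. (2018), whose guarantee for precision assumes exact search. The recursion of Zhuo et al. is related to the filter tree of Beygelzimer et al. (2009).

**Bayes Optimality under Beam Search:** Liu et al. (2024) show that level-wise softmax is also suboptimal, and correct it using the most probable leaf of each subtree. Wu et al. (2025) give distributions on which beam search over prefix marginals has poor recall. These negative results concern particular scores. We know of no earlier sample lower bound for all learners based on counts.

**Sums of Bernoulli Variables:** It is classical that the law of such a sum determines its parameters. Daskalakis and Papadimitriou (2015) bound total variation by matching power sums, an idea we use in Lemma 2. Diakonikolas et al. (2016) show that estimating all parameters within $\delta$ can require $2^{\Omega(1/\delta)}$ samples.

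The closest technical work is that of Anari et al. (2018). From $d>\log L$ exact power sums of $L$ nonnegative numbers, they use Chebyshev polynomials to approximate the maximum within a factor $1+O((\log L/d)^2)$. They also prove a lower bound $1+\Omega((\log(2L/d)/d)^2)$. Our Lemma 1 closes this gap for $L\ge2d$, which we need for a tight exponent. We must also handle sampling noise and prevent errors from accumulating over the levels. Our node test is a regularized Lanczos estimate, analyzed with polynomials in the style of Saad (1980).

## 3 Preliminaries

### 3.1 Problem Definition

We fix one observation and omit it from the notation. The labels $y_1,\dots,y_M\in\{0,1\}$ are independent, with $\Pr(y_j=1)=\eta_j$. The training set consists of $N$ independent label vectors. Write $\eta_{(1)}\ge\eta_{(2)}\ge\cdots$ for the sorted probabilities. The Precision@$m$ regret of a retrieved set $\hat{\mathcal I}$ of size $m$ is

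$$\mathrm{reg}=\frac1m\Big(\sum_{i\le m}\eta_{(i)}-\sum_{j\in\hat{\mathcal I}}\eta_j\Big).$$

In the *toy example*, the tree is binary and the $\eta_j$ are independent and uniform on $[0,1]$. Expected regret then also averages over $\eta$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $T_d$ for the Chebyshev polynomial, $e_i$ for elementary symmetric polynomials and $p_i$ for power sums.

### 3.2 Tree Models

The targets are the leaves of a complete $b$-ary tree of height $H\ge1$. A node $n$ has leaf set $\mathcal L(n)$, count $X_n=\sum_{j\in\mathcal L(n)}y_j$ and mass $\mu_n=\mathbb EX_n$.

**Testing:** The beam $\mathcal B_0$ is the root. The beam $\mathcal B_h$ consists of the $k$ highest scoring children of $\mathcal B_{h-1}$, or all of them if there are fewer. Ties follow a fixed order. The best $m\le k$ leaves of $\mathcal B_H$ are retrieved.

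**Training:** TDMs and PLTs use the pseudo target $z_n=\mathbb I(X_n\ge1)$. Proposition 1 of Zhuo et al. states that the scores $\max_{j\in\mathcal L(n)}\eta_j$ give zero regret for all $m\le k$. With empirical means, their recursion computes these scores for the empirical frequencies $\hat\eta_j$. Its regret is therefore at most $2\max_j|\hat\eta_j-\eta_j|$, and $O(\delta^{-2}\log M)$ samples give expected regret $\delta$.

## 4 Main Contributions

We first show what counts reveal with infinite data, then bound from below the data they need, and finally give a matching algorithm. Proofs are in the supplementary material.

### 4.1 Understanding What Counts Reveal

**Definition 1 (Count-Based Learner).** A learner is *count-based* if, for every $h$, its scores at level $h$ depend only on independent random bits and on the counts of all level-$h$ nodes in the $N$ training instances.

Counts at level $h$ determine the counts above it. Hence $\mathcal B_h$ also depends on the data only through the level-$h$ counts. Leaves may use the whole training set.

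With a separate parameter for each node, the definition covers TDMs, PLTs, level-wise softmax and the beam-aware variant OTM(-OptEst) of Zhuo et al. It does not cover networks shared between levels.

Independence gives, for $t>0$,

$$\mathbb E\,(1-1/t)^{X_n}=\prod_{j\in\mathcal L(n)}(1-\eta_j/t).\tag{1}$$

The largest zero of (1), taken as $0$ if there is none, is the optimal score. Thus counts give Bayes optimality under beam search when $N=\infty$. Independence matters here: if exactly one target is relevant, the law of $X_n$ reveals only $\mu_n$.

Eq. (1) also suggests a family of fixed pseudo targets,

$$z_n^{(t)}=\tfrac12\big(1-(1-1/t)^{X_n}\big)\in[0,1],\qquad \tfrac12\le t\le1 .$$

This is half the OR at $t=1$, and the XOR at $t=1/2$, where (1) is the familiar piling-up identity. If no $\eta_j$ equals $t$, its mean exceeds $1/2$ exactly when an odd number of leaves below $n$ have $\eta_j>t$. An odd node always has an odd child, so beam search can follow it.

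**Proposition 1 (A Fixed Pseudo Target for the Toy Example).** *Consider the toy example with $m\le k$ and $16k\ln M\le M$.*

1. *The scores $\mathbb Ez_n$ have expected regret at least $c_k-k/M$, where $c_k>0$ depends only on $k$.*
2. *For some $t$ depending only on $M$ and $k$, the scores $\mathbb Ez_n^{(t)}$ have expected regret at most $5\sqrt{k\ln M/M}$.*

The scores are expectations given $\eta$. They are what binary cross entropy learns from infinite data when every node is trained on every instance.

### 4.2 Lower Bounds under Beam Search

For the class of distributions with $\sum_j\eta_j\le s$ and a target regret $\delta$, define

$$\lambda=\frac sk,\qquad K=\frac\lambda\delta,\qquad D=\min\Big\{K^{1/3}\ln^{2/3}K,\ \frac{\ln K}{\sqrt\delta}\Big\},\qquad \Gamma=\max\Big\{\frac\lambda D,\frac D\lambda\Big\}.$$

We assume, for suitable absolute constants $\delta_0$ and $K_0$, that

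$$\delta\le\delta_0\quad\text{and}\quad K\ge K_0.\tag{2}$$

The second condition asks for a constant-factor improvement on the basic guarantee of the OR. The scores $\mathbb Ez_n$ sum to at most $s$ on each level, so they never prune a target with $\eta_j>\lambda$.

**Proposition 2 (Worst-Case Lower Bound).** *Assume (2), $m\le k$ and $M\ge28bk\max\{\lambda,D\}$. If $N\le(2\Gamma)^{cD}$, every count-based learner has expected regret greater than $\delta$ for some independent labels with $\sum_j\eta_j\le s$.*

This construction places chosen probabilities in chosen subtrees. The next bound needs no such control.

**Proposition 3 (Lower Bound for the Toy Example).** *In the toy example with $m\le k$ and $N\ge1$, every count-based learner has expected regret at least*

$$\frac{c\,m}{k\,\ln^2(NM)\,\ln M}-\frac mM .$$

For $m=k$ fixed, reaching the regret of Proposition 1(2) therefore takes at least $\exp(M^{1/4-o(1)})$ samples. The recursion reaches it with $O(M)$ samples.

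### 4.3 Learning Tree Models from Counts

Estimating every subtree maximum within $\delta$ could lose order $\delta$ at each level. We instead use a test that one child must pass whenever its parent does.

**Algorithm 1.** Set $\zeta=\delta/5$, $a=\lceil4D\rceil$, $d=4a$, and

$$\kappa=\frac{\zeta^2(5\Gamma)^{-2d}}{6\lambda},\qquad\kappa_h=\kappa\,\frac{H-h}H,\qquad\epsilon=\frac{\kappa\zeta}{2H}.$$

Score each leaf by $\hat\eta_j$. For a node $n$ at level $h<H$:

1. If the sample mean of $X_n$ exceeds $3\lambda$, call $n$ *heavy* and give it score $2$. Otherwise call it *light* and continue.
2. Estimate $e_i=\mathbb E\binom{X_n}i$ for $1\le i\le2d+2$ by medians of means. Convert these by Newton's identities into estimates $\hat p_i$ of $\sum_{j\in\mathcal L(n)}\eta_j^i$.
3. Say that $n$ *passes* $t$ if the largest eigenvalue of $(\hat p_{i+l+2}-t\hat p_{i+l+1})_{i,l=0}^d$ exceeds $\kappa_h\hat p_1+\epsilon$.
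4. Score $n$ by the largest $t\in\{\zeta,2\zeta,\dots\}\cap(0,1]$ that it passes, or by $0$ if there is none.

**Proposition 4 (Matching Upper Bound).** *Assume (2) and $k\ge2m$. With $N\ge(2\Gamma)^{CD}\ln^3M$, Algorithm 1 has expected regret at most $\delta$ for all independent labels with $\sum_j\eta_j\le s$.*

*In the toy example with $k\ge2m$ and $2k/M\le\delta\le\delta_0$, a count-based learner attains expected regret at most $\delta$ with $\exp(C\delta^{-1/2}\ln^2(1/\delta))\ln^3M$ samples.*

Under the assumptions of Propositions 2 and 4, the worst-case sample complexity is thus $(2\Gamma)^{\Theta(D)}$, up to the factor $\ln^3M$. Two special cases are:

| Regime | Samples for regret $\delta$ |
|---|---|
| $s\le k$ | $(1/\delta)^{\Theta(K^{1/3}\log^{2/3}K)}$, where $K=s/(k\delta)$ |
| $s\ge k/\delta$ | $(s/k)^{\Theta(\delta^{-1/2}\log(s/k))}$ |

In the first regime, a fixed polynomial in $1/\delta$ samples improves the guarantee $s/k$ of the OR by at most a constant factor. In the toy example with $k=2m$ and $2k/M\le\delta\le c/\ln^3M$, the logarithm of the sample complexity is $\delta^{-1/2}$ up to factors polylogarithmic in $M$.

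## 5 Conclusions and Future Work

With independent labels, the upward recursion can be removed without losing Bayes optimality, and Propositions 2–4 give the cost in samples. The results are theoretical, and Algorithm 1 is meant to show tightness. It remains open to find the exact rate for $m\le k<2m$, and to treat fixed pseudo targets that distinguish the leaves of a subtree.

# Supplementary Material

## A Detailed Derivations

### A.1 Proof of Proposition 1

**Part 1.** The score of $n$ increases with $S_n=\sum_{j\in\mathcal L(n)}-\ln(1-\eta_j)$, a sum of independent standard exponentials. Let $Z_h=\max_{n\in\mathcal B_h}S_n/|\mathcal L(n)|$, so that $\mathbb EZ_0=1$.

A level-$h$ node with $L$ leaves gives a fraction $\beta\sim\mathrm{Beta}(L/2,L/2)$ of its sum to its left child, independently of all sums at levels up to $h$. Since $\mathbb E(2\beta-1)^2\le1/L$, we get $\mathbb EZ_{h+1}\le(1+\sqrt{k/L})\,\mathbb EZ_h$. Hence

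$$\mathbb EZ_H\le C_k:=\prod_{i\ge1}\big(1+\sqrt{k2^{-i}}\big)<\infty.$$

Every retrieved leaf has $1-\eta_j\ge e^{-Z_H}$, and $\mathbb Ee^{-Z_H}\ge e^{-C_k}$ by Jensen's inequality. The best $m$ targets have expected average at least $1-m/M$. Take $c_k=e^{-C_k}$.

**Part 2.** Let $L$ be the least power of two with $L\ge\sqrt{M\ln M/k}$, and put $t=1-\ln M/(2L)$. The assumption gives $t\ge1/2$ and $M/L\ge2k$. Let $h_0=\lceil\log_2k\rceil$ and $h_1=\log_2(M/L)\ge h_0$.

Condition on all distances $|\eta_j-t|$. Call $j$ *free* if its distance is below $1-t$. Free leaves lie above or below $t$ by independent fair coins, and the other leaves lie below. A level-$h_1$ node has no free leaf with probability at most $e^{-2(1-t)L}=1/M$. So, except with probability $1/L$, all these nodes have a free leaf, and their parities are independent fair bits.

By (1), a score is determined by the distances and the node's parity, and odd nodes outrank even ones. An odd node has exactly one odd child. For $h<h_1$, given the past, each even node has two odd children independently with probability $1/2$.

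Let $E_h$ be the number of even nodes in $\mathcal B_h$. For $h_0\le h<h_1$,

$$E_{h+1}=(E_h-2Y)_+\le E_h-Y,\qquad Y\sim\mathrm{Bin}(E_h,1/2).$$

Afterwards $E_h$ cannot increase. Thus $\mathbb EE_H/k\le2^{h_0-h_1}\le2kL/M$. Odd leaves have $\eta_j>t$, and leaves are ranked by $\eta_j$. The expected regret is therefore at most

$$(1-t)+\frac{2kL}M+\frac1L\le5\sqrt{\frac{k\ln M}M}.\qquad∎$$

### A.2 Proof of Proposition 2

Put $u=\min\{1,(\lambda^2\delta/\ln^2K)^{1/3}\}$. If $u<1$ then $Du=\lambda$, and if $u=1$ then $D\le\lambda$. Checking the two cases gives

$$D=\sqrt{\frac u\delta}\,\ln K,\qquad\Gamma=\frac\lambda{Du^2}\ge\frac1u,\qquad K^{1/3}\le\frac\lambda u=\max\{\lambda,D\}\le D\Gamma.\tag{3}$$

Under (2), $u/\delta$ and $D$ exceed any desired absolute constant.

**Lemma 1.** *For integers $1\le r\le d$ there are multisets $A,B\subset[0,1]$ of equal size at most $d+9^r$ whose first $d$ power sums agree. One element of $A$ exceeds $1/2$, and every other element of $A$ and $B$, by at least $r^2/(480d^2)$.*

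*Proof.* For polynomials $f$ of degree at most $r$, Newton's forward formula gives

$$f(2r)=\sum_{l\le r}\binom{2r}l\Delta^lf(0)=\sum_{i=0}^r\omega_if(i).$$

The $\omega_i$ are integers with $\sum\omega_i=1$ and $\sum|\omega_i|\le\sum_l\binom{2r}l2^l\le9^r$. Let $B_0$ contain $i/(2r)$ with multiplicity $(\omega_i)_+$. Let $A_0$ contain it with multiplicity $(-\omega_i)_+$, together with one copy of $1$. These multisets have equal size $L_0\le9^r$ and equal first $r$ power sums.

We place a small copy of them just beyond the roots of $T_d$. Put $w=r^2/(80d^2)$ and

$$F(x)=\prod_{v\in A_0}(x-1-wv),\qquad G(x)=\prod_{v\in B_0}(x-1-wv).$$

In the expansion of $\log(F/G)$ in powers of $(x-1)^{-1}$, the first $r$ terms vanish. For $|x-1|\ge10w$ its modulus is at most $9^r\sum_{i>r}10^{-i}\le1/10$. Cauchy's estimate gives

$$F/G=1+\sum_{i>r}\gamma_i(x-1)^{-i},\qquad|\gamma_i|\le(10w)^i.$$

Let $V$ be the quotient of $FT_d$ by $G$, that is, the polynomial part of $T_dF/G$. By Taylor's theorem, the polynomial part of $T_d(x)(x-1)^{-i}$ is bounded on $[-1,1]$ by

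$$\max_{[-1,1]}\frac{|T_d^{(i)}|}{i!}=\frac{T_d^{(i)}(1)}{i!}\le\frac{(2d^2)^i}{(2i)!}.$$

Therefore, on $[-1,1]$,

$$|V-T_d|\le\sum_{i>r}\frac{(r/2)^{2i}}{(2i)!}\le\sum_{i\ge2}(e/4)^{2i}<1 .$$

So $V$ alternates in sign at the $d+1$ extrema of $T_d$, and has $d$ roots in $(-1,1)$.

The polynomials $FT_d$ and $GV$ are thus real-rooted of degree $L_0+d$. Their difference has degree below $L_0$, so their roots have equal first $d$ power sums. One root of $FT_d$ is $1+w$, and all other roots of both are at most $1+w/2$. The map $x\mapsto(x+1)/3$ preserves the equalities and leaves a gap of $w/6$. ∎

**Lemma 2.** *Consider two sums, each of at most $L$ independent Bernoulli variables. Suppose their parameters consist of a common part, contributing variance $\sigma^2$, and of multisets $A$ and $B$ with equal first $d\ge1$ power sums and total $\mu$. If $\theta=2\mu/(\sigma\sqrt d)\le1/2$, their total variation distance is at most $\sqrt L\,\theta^d$.*

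*Proof.* The generating functions differ by $P(z)\sum_{i>d}(e_i(A)-e_i(B))(z-1)^i$, where $P$ belongs to the common part. On $|z|=1$,

$$|1-\eta+\eta z|^2=1-\eta(1-\eta)|z-1|^2.$$

Hence $|P(z)|\le e^{-\sigma^2|z-1|^2/2}$, and $|P(z)||z-1|^i\le(i/(e\sigma^2))^{i/2}$. Also $|e_i(A)-e_i(B)|\le\mu^i/i!\le(e\mu/i)^i$. The difference is thus at most $\sum_{i>d}\theta^i\le\theta^d$ on the circle. By Parseval and Cauchy–Schwarz, its coefficients have absolute sum at most $\sqrt{L+1}\,\theta^d$. Total variation is half of that sum. ∎

**Two types of subtree.** Take $r=\lfloor(\ln K)/30\rfloor$ and $d=\lfloor(r/240)\sqrt{u/\delta}\rfloor$. Then $1\le r\le d$ and $cD\le d\le D$. Since $9^r\le K^{1/12}$, Eq. (3) gives

$$d+9^r\le2d^{3/4}(\lambda/u)^{1/4}\le2\lambda/u.$$

Multiply the multisets of Lemma 1 by $u/24$, and add $\lfloor12\lambda/u\rfloor$ copies of $u/48$ to each. Call the results *high* and *low*. Each has at most $14\lambda/u$ elements and mass at most $\lambda/2$. One high element exceeds all other elements of both by at least $ur^2/(11520d^2)\ge5\delta$.

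The added part has variance at least $\lambda/9$. In Lemma 2 we therefore have

$$\theta\le\tfrac12(du^3/\lambda)^{1/4}\le\tfrac12\Gamma^{-1/4}.$$

The two count distributions are thus at distance

$$\tau\le\sqrt{14D\Gamma}\,(2\Gamma)^{-d/4}\le\tfrac18(2\Gamma)^{-cD}.$$

**The hard instance.** Choose the level $h$ with $2k\le b^h<2bk$. Its subtrees have at least $14\lambda/u$ leaves. Fix $2k$ of its nodes. Make a uniformly random $m$-subset $S$ of them high and the rest low, and give all unused leaves probability zero. The total mass is at most $s$.

Let $\pi_1$ and $\pi_0$ be the probabilities that a random high node and a random low node, respectively, belong to $\mathcal B_h$. Exchanging the types of these two nodes preserves the law of $S$. It changes the law of the level-$h$ counts by at most $2N\tau$. Hence $\pi_1\le\pi_0+2N\tau$.

Since $m\pi_1+(2k-m)\pi_0\le k$, we obtain $\pi_1\le1/2+2N\tau\le3/4$. Each pruned high node costs at least $5\delta/m$. The expected regret is thus at least $5\delta/4$ for some $S$. ∎

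### A.3 Proof of Proposition 3

We show that an unusually good leaf can be moved down, with small compensating moves of other leaves, while barely changing either the prior density or the count distribution. We use the coordinate $x=2\eta-1$.

For $d\ge2$, put $\gamma=1/(100d^2)$ and $v_i=\cos(\pi i/(2d))$ for $0\le i\le2d$. Choose intervals $I_i\subset[-1,1]$ of length $\gamma$ containing $v_i$, which we call *windows*. They are disjoint, since $|v_i-v_l|\ge(i-l)^2/(2d^2)$.

For $i\ge1$, a point of $I_i$ is *safe* if it is at least $\gamma/(32i^2)$ from both ends. Let $\Omega=\prod_iI_i$. For $0<\epsilon\le\gamma/4$, let $E\subset\Omega$ be the set where $x_0\ge1-2\epsilon$ and all other coordinates are safe.

**Lemma 3.** *Let $f\ge0$ be measurable on $\Omega$. Suppose $f$ differs by at most $\tau$ between points with equal first $d$ power sums. Then $\int_Ef\le C(\epsilon/\gamma)\int_\Omega(f+\tau)$.*

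*Proof.* Write $P_x(z)=\prod_i(z-x_i)$. The polynomial $P_v$ is proportional to $(z^2-1)T_{2d}'(z)$. Hence $|P_v'(v_i)|$ equals a constant $\omega$ at the interior points and $2\omega$ at the two ends.

On $\Omega$, each $|x_i-x_l|$ is within a factor $1\pm0.04/(i-l)^2$ of $|v_i-v_l|$. It follows that

$$\omega/2\le|P_x'(x_i)|\le3\omega,\qquad\sum_{l\ne i}|x_i-x_l|^{-1}\le7d^2.$$

Let $R$ be the Fejér polynomial of degree $d$, defined by

$$R(\cos\phi)=\Big(\frac{\sin((d+1)\phi/2)}{(d+1)\sin(\phi/2)}\Big)^2.$$

Then $0\le R\le1$ and $R(z)\le2/(d^2(1-z))$, so $R\le6/i^2$ on $I_i$ for $i\ge1$. Since $R(1)=1$, Markov's inequality $|R'|\le d^2$ gives $R\ge1/2$ on $I_0$.

Let $\Phi_t(x)$ be the ordered roots of $P_x+t\omega R$. As $\deg P_x=2d+1$, this flow preserves the first $d$ power sums. At a point $x\in\Omega$ its velocity is $\dot x_i=-\omega R(x_i)/P_x'(x_i)$, so

$$-2\le\dot x_0\le-1/6,\qquad|\dot x_i|\le12/i^2\quad(i\ge1).$$

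A trajectory starting in $E$ therefore stays in $\Omega$ for $0\le t\le\gamma/400$.

The flow is a translation of the coefficients. Its Jacobian is thus a ratio of Vandermonde determinants. The logarithm of the Vandermonde determinant changes at rate at most $7d^2\sum_i|\dot x_i|\le154d^2$, so the Jacobian is at least $1/2$. Consequently

$$\int_Ef\le2\int_{\Phi_t(E)}(f+\tau).$$

In time $13\epsilon$, the coordinate $x_0$ falls by more than $2\epsilon$. Hence the sets $\Phi_t(E)$, for $t=0,13\epsilon,26\epsilon,\dots$ up to $\gamma/400$, are disjoint. Summing over them proves the lemma. ∎

**Choice of level.** Take $d=\lceil2\log_2(NM)\rceil$. Let $L$ be the least power of two with $\nu:=L\gamma/2\ge C_1\ln M$, for a large constant $C_1$. Then $L=O(\ln^2(NM)\ln M)$. Set $\epsilon=c_1m/(kL)$ for a small constant $c_1$, so that $\epsilon\le\gamma/4$.

We prove that the expected regret is at least $\epsilon/2-m/M$. This is trivial if $L>M$. Otherwise consider the level $h$ whose nodes have $L$ leaves. Call such a node *regular* if:

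- each window contains between $\nu/2$ and $2\nu$ of its leaves;
- the windows $I_1,\dots,I_{2d}$ contain at most $\nu/4$ unsafe leaves in total;
- the leaves outside the windows have $\sum\eta_j(1-\eta_j)\ge L/12$.

The three quantities have expectations $\nu$, at most $\nu/8$, and at least $L/7$. By Chernoff bounds, a node is irregular with probability at most $M^{-3}$.

**Good leaves under the beam.** For a node $n$ at this level, let $Y_n$ count its leaves with $\eta_j\ge1-\epsilon$. Let $W_n$ be the probability that $n\in\mathcal B_h$, given the $\eta_j$ below $n$.

If all windows are occupied, mark one uniformly random leaf in each, and let $x\in\Omega$ list the marked values. At a regular node, the marks in $I_1,\dots,I_{2d}$ are all safe with probability at least $1/2$. Thus $\Pr(x\in E\mid\eta)\ge Y_n/(4\nu)$.

Let $\mathcal G$ be the event that all windows are occupied and the third regularity condition holds. Then

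$$\mathbb E[W_nY_n]\le4\nu\,\mathbb E\big[W_n\mathbb I(\mathcal G,\ x\in E)\big]+LM^{-3}.$$

Condition on the window memberships, the marked indices and the unmarked values. This determines $\mathcal G$ and leaves $x$ uniform on $\Omega$.

On $\mathcal G$, Lemma 2 applies to any two values of $x$ with equal first $d$ power sums. Here $\mu\le2d+1$ and $\sigma^2\ge L/12$, so $\theta\le1/2$. Since the learner is count-based, the two values of $W_n$ differ by at most $N\sqrt L\,2^{-d}\le1/M$. Lemma 3 yields

$$\mathbb E[W_nY_n]\le CL\epsilon\,(\mathbb EW_n+1/M)+LM^{-3}.$$

Sum over the level and use $\sum_n\mathbb EW_n\le k$. The expected number of leaves under $\mathcal B_h$ with $\eta_j\ge1-\epsilon$ is at most $CL\epsilon(k+1)+M^{-2}\le m/2$. The retrieved targets therefore have expected average at most $1-\epsilon/2$, while the best $m$ have expected average at least $1-m/M$. ∎

### A.4 Proof of Proposition 4

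We use the parameters of Algorithm 1, and $u$ from Section A.2. By (3), $K\le e^D$ and $1/\delta\le D^2\Gamma$. Hence $1/\epsilon\le H(2\Gamma)^{CD}$.

**Step 1: estimation.** Put $J=2d+2$. We claim that, with probability at least $1-\zeta$, all of the following hold:

- (a) heavy nodes have mass above $2\lambda$, and light nodes have mass at most $4\lambda$;
- (b) $|\hat\eta_j-\eta_j|\le\zeta$ for every leaf;
- (c) $|\hat p_i-p_i|\le\epsilon/(J+1)$ for $i\le J$ at every light node.

Chernoff and Hoeffding bounds give (a) and (b). For (c), it suffices to treat nodes of mass at most $4\lambda$. Put $\rho=\min\{1/2,D/\lambda\}\ge1/(2\Gamma)$. Then

$$\mathbb E\Big[\rho^i\binom{X_n}i\Big]^2\le\mathbb E(1+3\rho)^{X_n}\le e^{12D}.$$

With $Ce^{12D}\xi^{-2}\ln(MJ/\zeta)$ samples, medians of means therefore give $\rho^i|\hat e_i-e_i|\le\xi$ for all these nodes and all $i\le J$, except with probability $\zeta/3$. Take

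$$\xi=\frac{\epsilon\rho^Je^{-8D}}{2J^2(J+1)}.$$

The number of samples is then at most $(2\Gamma)^{CD}\ln^3M$.

Let $F(z)=\prod_{j\in\mathcal L(n)}(1+\eta_jz)$ and $\hat F=F+\sum_{i\le J}(\hat e_i-e_i)z^i$. On $|z|\le\rho$ we have $|F|\ge e^{-2\rho\mu_n}\ge e^{-8D}$, so $|\log(\hat F/F)|\le2J\xi e^{8D}$. By Newton's identities, the coefficient of $z^i$ in this logarithm is $\pm(\hat p_i-p_i)/i$. Cauchy's estimate gives (c).

From now on assume (a)–(c). Define

$$\Psi_n(t,v)=\max_Q\sum_{j\in\mathcal L(n)}\eta_j\big[(\eta_j-t)Q(\eta_j)^2-v\big],$$

where $Q$ ranges over polynomials of degree at most $d$ whose coefficient vector has Euclidean norm one. By (c), the eigenvalue in Algorithm 1 minus $\kappa_h\hat p_1$ is within $\epsilon$ of $\Psi_n(t,\kappa_h)$. For a light node at level $h$, therefore,

$$\Psi_n(t,\kappa_h)>2\epsilon\ \Longrightarrow\ n\text{ passes }t\ \Longrightarrow\ \Psi_n(t,\kappa_h)>0.\tag{4}$$

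**Step 2: passing is inherited.** Suppose a light node at level $h$ passes a grid value $t$. Splitting the sum over its children shows that some child $n'$ has $\Psi_{n'}(t,\kappa_h)>0$. This child contains a leaf with $\eta_j>t$, so $\mu_{n'}>\zeta$. Hence

$$\Psi_{n'}(t,\kappa_{h+1})=\Psi_{n'}(t,\kappa_h)+\kappa\mu_{n'}/H>2\epsilon.$$

A child's count never exceeds its parent's. Thus $n'$ is either a light node that passes $t$, or a leaf with $\eta_j>t$.

**Step 3: good leaves are detected.** Suppose a light node contains a leaf with probability $\eta^*\ge t+\zeta$, for a grid value $t$. We show that it passes $t$.

Let $U(x)=T_a(1+(x-t)/(2u))$. Then $|U|\le1$ on $[t-4u,t]$. By (2) and (3),

$$U(\eta^*)\ge\tfrac12\big(1+\sqrt{\zeta/u}\big)^a\ge\sqrt{8\lambda/\zeta}.$$

If $t\le4u$, set $Q_0=U$. Otherwise $u<1$, so $u=\lambda/D$. The set $Z$ of leaves of the node with $u<\eta_j<t-4u$ then has size at most $4\lambda/u\le a$. In this case set

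$$Q_0(x)=U(x)\Big(\frac xt\Big)^{2a}\prod_{j\in Z}\frac{x-\eta_j}{t-\eta_j}.$$

The extra factors are at least $1$ at $\eta^*$. Moreover, $|Q_0(\eta_j)|\le1$ at every leaf of the node with $\eta_j<t$:

- On $[t-4u,t]$, the extra factors lie in $[0,1]$.
- On $Z$, the polynomial vanishes.
- The remaining leaves have $\eta_j\le u$. There $|U|$ and the modulus of the product are each at most $(t/u)^a$, while the middle factor is at most $(u/t)^{2a}$.

In both cases $\deg Q_0\le d$. The Chebyshev recurrence bounds the absolute coefficient sum of $U$ by $(5/u)^a$, and each extra linear factor contributes at most $1/u$. So the coefficient norm of $Q_0$ is at most $(5\Gamma)^d$.

Normalizing $Q_0$ gives an admissible $Q$. Writing $q=Q(\eta^*)^2$, we have $q\ge(5\Gamma)^{-2d}$, and $Q(\eta_j)^2\le\zeta q/(8\lambda)$ whenever $\eta_j<t$. Since $t\le\eta^*$ and $\eta^*\ge2\zeta$,

$$\Psi_n(t,\kappa_h)\ge\eta^*\zeta q-4\lambda t\,\frac{\zeta q}{8\lambda}-4\lambda\kappa\ge\zeta^2q-4\lambda\kappa\ge2\lambda\kappa>2\epsilon.$$

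The node passes $t$ by (4).

**Step 4: beam search.** By (a), each level has fewer than $k/2$ heavy nodes. Fix a grid value $t$, and let $\mathcal R=\{j:\eta_j\ge t+\zeta\}$. By Step 3, every non-leaf ancestor of $\mathcal R$ has score at least $t$.

If none of these ancestors is pruned, all of $\mathcal R$ is among the children of $\mathcal B_{H-1}$. If one is pruned, that beam has $k$ nodes of score at least $t$, and at least $m$ of them are light. By Step 2, each of these has a light child of score at least $t$, unless its children are leaves. Fewer than $k/2$ heavy nodes compete with those children, so every later non-leaf beam also holds at least $m$ light nodes of score at least $t$. Step 2 then gives $m$ children of $\mathcal B_{H-1}$ with $\eta_j>t$.

For each $i\le m$ with $\eta_{(i)}\ge2\zeta$, apply this to the largest grid value $t\le\eta_{(i)}-\zeta$. The $i$-th best candidate leaf has probability at least $\eta_{(i)}-2\zeta$, and this is trivial for the other $i\le m$. Ranking the candidates by $\hat\eta_j$ loses at most $2\zeta$ more, by (b). The failure event adds at most $\zeta$, so the expected regret is at most $5\zeta=\delta$.

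**Step 5: the toy example.** Choose a subtree with $M'\in[2k/\delta,4k/\delta)$ leaves. Run Algorithm 1 on it with $s=M'$ and accuracy $\delta/2$. Give its ancestors score $2$, and all other nodes outside it score $-1$.

Here $\lambda=\Theta(1/\delta)$, so $D\ln(2\Gamma)=O(\delta^{-1/2}\ln^2(1/\delta))$. The best $m$ leaves of the subtree have expected average at least $1-m/M'\ge1-\delta/2$. The expected regret is therefore at most $\delta$. ∎
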